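# On approximating k-splittable flows by means of a single cut

Claude

*Autonomous unpublished manuscript*

**Abstract**

A flow is k-splittable if it can be routed on at most k paths. Baier, Köhler, and Skutella showed that a best s-t-flow on k paths of equal flow value can be computed efficiently and is a 1/2-approximation to a maximal k-splittable s-t-flow. With a second algorithm they obtained the ratio 2/3 for k = 2, and they proved it optimal in directed graphs unless P=NP.

This paper gives a shorter proof. One cut, taken from one round of an augmenting path algorithm, certifies both that the computed flow is best among those with equal path values and that its approximation ratio is at least k/(2k−1). The ratios 1/2 and 2/3 thus follow from the same inequality, with the original running times. The bound carries over to a budget constraint with non-negative costs. We also simplify the hardness proof for k = 2 in directed graphs.

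## 1 Introduction

A maximal flow may need many paths. If only k paths are allowed, one must choose both the paths and the amounts they carry, and this makes the problem NP-hard. The standard remedy, due to Baier, Köhler, and Skutella [2], is to give all paths the same amount. Its justification has had two parts: the restricted problem can be solved exactly, and the restriction loses at most half of the value. We show that the cut argument of Ford and Fulkerson settles both parts at once.

**Problem definition and notation.** Let $G=(V,E)$ be a directed or undirected graph with $m\ge 2$ edges, no isolated nodes, and capacities $u_e>0$. Let $s\neq t$ be nodes such that $t$ is reachable from $s$. A *k-splittable s-t-flow* consists of simple s-t-paths $P_1,\dots,P_k$, with repetitions allowed, and amounts $f_1,\dots,f_k\ge 0$. Its *value* is $\sum_i f_i$, and its *load* on an edge $e$ is $\sum_{i:\,e\in P_i}f_i$. It is *feasible* if no load exceeds the capacity. We call it *k-uniform* if $f_1=\dots=f_k$; the term in [2] is "uniform exactly-k-splittable". A *maximal* flow of either kind is a feasible one of largest value. In the *budget-constrained* problem, edges have costs $c_e\ge0$, and the sum over all edges of cost times load may not exceed a given $B\ge0$.

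Running times count arithmetic operations. For $k\ge m$, flow decomposition makes the maximal k-splittable flow problem an ordinary linear program. As in [2], a running time polynomial in $k$ and $m$ therefore suffices.

An *integral flow* is a vector $x\in\mathbb Z_{\ge0}^E$ that satisfies flow conservation outside $s$ and $t$; it need not respect the capacities. If its value is $k$, it contains $k$ simple s-t-paths that together use each edge $e$ at most $x_e$ times. They are found in time $\mathcal O(km)$ by repeatedly subtracting a path in the support. Hence, if $\lambda x\le u$, sending $\lambda$ units along each of them gives a feasible k-uniform flow.

Both algorithms below produce such a pair $(x,\lambda)$, and we describe them for directed graphs. An undirected edge is replaced by two opposite edges of the same capacity and cost, which loses no solution. Cancelling opposite flows in $x$ before extracting the paths makes the output feasible in the undirected graph, with the same value and no greater cost.

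**Related results from the literature.** The main theorem of [2] states that a maximal k-uniform flow can be computed efficiently and is a 1/2-approximation, with or without a budget (Theorem 11, with the algorithms of Theorems 6 and 8). Without a budget, an augmenting path algorithm takes time $\mathcal O(km\log m)$. Its analysis defines a cut capacity through a packing problem and shows that every iteration yields a minimal cut in this sense. The factor 1/2 is then obtained by rounding an optimal solution. With a budget, $km$ candidate path values are enumerated in time $\mathcal O(k^2m^2\log m)$. The ratio 2/3 for $k=2$ (Theorem 3) has its own algorithm, a decomposition lemma, and a case analysis. A reduction from SAT shows that it is optimal in directed graphs unless P=NP (Theorem 14).

Alternatively, one can find the uniform flow by binary search over the candidate values, solving an integral maximum flow problem at each step, and again round an optimal solution to get the ratio. See Banner and Orda [3] for this approach in terms of congestion. Both threshold search and augmentation along bottleneck paths are classical methods for bottleneck problems; see Derigs and Zimmermann [4] and the survey by Punnen and Zhang [8]. Koch and Spenke [7] proved that, unless P=NP, no ratio above 5/6 is possible for any fixed $k\ge2$, in directed or undirected graphs.

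**Contribution of this paper.** In Section 2.1 we prove the main theorem of [2], first without a budget, with $k/(2k-1)$ in place of 1/2. The algorithm is that of [2] with simpler backward edges; our contribution is the analysis. It compares the output with all competing flows directly, on one cut. It needs no rounding of an optimal solution, no special cut capacity, no list of candidate values, and no optimality of intermediate flows. Nor does it invoke the max-flow min-cut theorem. The separate treatment of $k=2$ disappears as well. We claim no priority for the constant $k/(2k-1)$, which a more careful version of the rounding in [2] also gives.

In Section 2.2 the ratio under a budget is deduced from the special case of parallel edges. Here we keep the candidate values of [2], and binary search lowers the running time to $\mathcal O(km\log^2m)$ for $k\le m$. Section 3 records the consequence for several commodities. Section 4 gives a simpler reduction from SAT for $k=2$ in directed graphs. We do not revisit the ratio 2/3 for $k=3$ in [2, Corollary 4], which uses non-uniform flows.

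## 2 The single-commodity case

### 2.1 Approximating maximal k-splittable s-t-flows

For an integral flow $x$, define a residual graph as follows. Every edge $e$ appears as a forward edge of *width* $u_e/(x_e+1)$. If $x_e>0$, it also appears as a backward edge of infinite width. The width of a path is the smallest width of its edges.

The algorithm starts with $x=0$ and performs $k$ rounds. In each round it finds a widest simple s-t-path in the residual graph and augments $x$ along it by one unit. Such a path exists because all forward edges are always present. Let $\lambda$ be the smallest width among the $k$ chosen paths; it is finite because the first path has only forward edges. Finally, the algorithm extracts $k$ paths from $x$ and sends $\lambda$ units along each.

**Theorem 1.** *For every $k\ge1$, the algorithm computes a maximal k-uniform s-t-flow in time $\mathcal O(km\log m)$. Its value is at least $k/(2k-1)$ times the value of a maximal k-splittable s-t-flow.*

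*Proof.* Each round takes time $\mathcal O(m\log m)$ with the bottleneck version of Dijkstra's algorithm [1]. Whenever some $x_e$ is raised to a value $j$, the chosen path contains an edge of width $u_e/j$, so $\lambda j\le u_e$. Thus $\lambda x\le u$ at the end, and the output is feasible with value $k\lambda$.

Consider a round whose path has width exactly $\lambda$, and let $y$ be the integral flow at its start. Let $S$ be the set of nodes reachable from $s$ along residual edges of width greater than $\lambda$. Then $t\notin S$. Let $C$ be the set of edges of $G$ leaving $S$. No edge entering $S$ carries flow in $y$, since its backward edge would have infinite width. So the flow on $C$ equals the value of $y$, which is at most $k-1$. Moreover, the forward edges in $C$ have width at most $\lambda$. In summary,

$$
\sum_{e\in C}y_e\le k-1
\qquad\text{and}\qquad
u_e\le\lambda\,(y_e+1)\quad\text{for all }e\in C. \tag{1}
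$$

By (1), an edge $e\in C$ has room for at most $y_e$ paths that each carry more than $\lambda$. Every s-t-path meets $C$, so a feasible flow has at most $k-1$ such paths. Hence the output is a maximal k-uniform flow.

Now take any feasible k-splittable flow and choose one edge of $C$ on each of its paths. The chosen edges form a set $A$ with $|A|\le k$. By (1), the value of the flow is at most

$$
\sum_{e\in A}u_e\;\le\;\lambda\Bigl(\sum_{e\in A}y_e+|A|\Bigr)\;\le\;(2k-1)\,\lambda. \qquad\square
$$

**Corollary 2.** *The maximal k-splittable s-t-flow problem can be approximated within $1/2$ in time $\mathcal O(km\log m)$, and for $k=2$ within $2/3$ in time $\mathcal O(m\log m)$.*

The ratio in Theorem 1 is exact for every $k$, by a slight change to an example in [2]. Take $k$ parallel edges with capacities $k,1,\dots,1$. The optimum is $2k-1$. A k-uniform flow of value greater than $k$ would have to avoid the unit edges, which is impossible.

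Two further results of [2] can be read off. The proof shows that $k$ equal items larger than $\lambda$ do not fit into the edges of $C$. This is the non-trivial direction of the min-max relation in [2, Theorem 7]. Also, the first $i$ rounds do not depend on $k$, so one run finds the maximal i-uniform values for all $i\le k$. Choosing the best $i$ gives [2, Theorem 10].

### 2.2 Approximating maximal budget-constrained s-t-flows

On parallel edges, the algorithm is the Jefferson–D'Hondt rule for apportioning $k$ seats. This special case already gives the ratio in the presence of costs.

**Corollary 3.** *For every k-splittable s-t-flow of value $\varphi$, there is a k-uniform s-t-flow of value at least $k\varphi/(2k-1)$ whose load is no larger on any edge.*

*Proof.* We may assume $\varphi>0$. Apply Theorem 1 to two nodes joined by one edge of capacity $f_i$ for each path $P_i$ with $f_i>0$. In the resulting flow, replace each edge by its path $P_i$. $\square$

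For the algorithm we use one textbook fact [1]. With integral capacities and non-negative costs, the successive shortest path algorithm finds a cheapest integral flow of value $k$ within the capacities, or reports that none exists, in time $\mathcal O(km\log m)$.

**Theorem 4.** *For $k\le m$ and non-negative costs, a maximal budget-constrained k-uniform s-t-flow can be computed in time $\mathcal O(km\log^2m)$. Its value is at least $k/(2k-1)$ times that of a maximal budget-constrained k-splittable s-t-flow.*

*Proof.* The ratio follows from Corollary 3, since lowering loads cannot raise the cost.

Let $\mu_1<\dots<\mu_r$ be the distinct numbers $u_e/j$ with $e\in E$ and $1\le j\le k$. Let $x^i$ be a cheapest integral flow of value $k$ within the capacities $\lfloor u_e/\mu_i\rfloor$, and put $\beta_i=B/(c\cdot x^i)$. We set $\beta_i=\infty$ if $c\cdot x^i=0$, and $\beta_i=0$ if there is no such flow. We claim that the optimal amount per path is

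$$
\max_i\ \min\{\mu_i,\beta_i\}.
$$

Each positive minimum is attained on the paths of $x^i$. Conversely, suppose that $k$ paths each carry $\lambda>0$ within the capacities and the budget, and let $x_e$ count the paths through $e$. Then $\min\{u_e/x_e: x_e>0\}$ equals some $\mu_i\ge\lambda$. The flow $x$ obeys the capacities $\lfloor u_e/\mu_i\rfloor$, so $c\cdot x^i\le c\cdot x\le B/\lambda$. Hence $\beta_i\ge\lambda$, and the claim follows.

The $\mu_i$ increase and the $\beta_i$ do not. The maximum is therefore attained at the last index with $\mu_i\le\beta_i$ or at the first with $\mu_i>\beta_i$. After sorting the $r\le m^2$ candidates, binary search finds these indices with $\mathcal O(\log m)$ minimum-cost flow computations. $\square$

## 3 The multi-commodity case

Suppose that commodity $i$ has terminals $s_i,t_i$ and demand $D_i$, and may use $k_i\le m$ paths. The *maximal concurrent flow problem* asks for the largest $\alpha$ such that all demands $\alpha D_i$ can be routed together within the capacities, and within the budget if there is one. The problem is *unsplittable* if all $k_i$ equal 1. The reduction of [2, Section 3] applies unchanged.

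**Theorem 5.** *Let $K=\max_i k_i$. A $\rho$-approximation algorithm for the maximal concurrent (budget-constrained) unsplittable flow problem, where $\rho\le1$, gives the ratio $\rho K/(2K-1)$ for the corresponding problem with path bounds $k_i\le m$.*

*Proof.* Replace commodity $i$ by $k_i$ unsplittable commodities of demand $D_i/k_i$. Every solution of the new instance is a solution of the old one with the same $\alpha$. Conversely, apply Corollary 3 to each commodity of an optimal old solution. No load increases, and every commodity keeps a fraction of at least $k_i/(2k_i-1)\ge K/(2K-1)$. After scaling down where necessary, this is a solution of the new instance with $K/(2K-1)$ times the old optimum. $\square$

## 4 Complexity and non-approximability results

We finally show that the ratio of Theorem 1 is optimal for $k=2$ in directed graphs, unless P=NP. As in [2], a path carrying two units competes with a path carrying one unit. Variables are represented by pairs of parallel chains, an idea that goes back to Even, Itai, and Shamir [5].

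In [2], the heavy path chooses the assignment and the light path checks the clauses. The chains must then be ordered so that the light path cannot skip a clause. We exchange the two roles. The heavy path now blocks every shortcut, and no ordering is needed.

**Theorem 6** ([2, Theorem 14])**.** *In directed graphs with capacities 1 and 2, it is NP-hard to distinguish instances with a feasible 2-splittable s-t-flow of value 3 from those with optimum at most 2. Hence no ratio above $2/3$ is achievable in polynomial time unless P=NP.*

*Proof.* Consider a SAT instance with variables $z_1,\dots,z_n$ and non-empty clauses $C_1,\dots,C_q$. Take nodes $s,t,a_0,\dots,a_q,b_0,\dots,b_n$, and a node $(j,\ell)$ for each literal $\ell$ of each clause $C_j$. There are two kinds of edges.

- The *heavy* edges have capacity 2. They are $s\to a_0$, $a_q\to t$, and $a_{j-1}\to(j,\ell)\to a_j$ for every node $(j,\ell)$.
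- The *light* edges have capacity 1. They are $s\to b_0$, $b_n\to t$, and, for each $i$ and each $\ell\in\{z_i,\neg z_i\}$, the edges of a path $R_\ell$ from $b_{i-1}$ to $b_i$. The inner nodes of $R_\ell$ are the occurrences $(j,\ell)$ of $\ell$, in any order.

Give every node other than $s$ and $t$ capacity 2. This is enforced by splitting the node into an entry and an exit joined by an edge of capacity 2; we argue in the graph before splitting.

Given a satisfying assignment, send two units along heavy edges through one true literal of each clause. Send one unit along light edges through the paths $R_\ell$ of the false literals. The two paths share no inner node, so the flow is feasible and has value 3.

Conversely, suppose that two paths carry more than two units in total. Then they share no inner node, and one of them, $P$, carries more than one unit. Thus $P$ uses only heavy edges, and it visits all nodes $a_j$ and one literal of each clause. Every heavy edge has some $a_j$ as an end, so the other path uses only light edges. It therefore traverses exactly one of $R_{z_i}$ and $R_{\neg z_i}$ for each $i$. Declare the corresponding literals false. Since $P$ avoids all their occurrences, it visits a true literal in every clause. The theorem follows from the NP-completeness of SAT [6]. $\square$
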